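# On the Computational Hardness of Reinforcement Learning with Two-Layer Neural Network Critics

Claude

*Autonomous unpublished manuscript*

## Abstract

Training a two-layer ReLU critic is equivalent to a convex program, and solving this program exactly gives natural actor-critic a polynomial sample complexity. The program has exponential size, however, and the error caused by subsampling it has been assumed to be small. We prove that, under the learning with errors assumption, no algorithm of any kind attains this guarantee in polynomial time. We construct MDPs on $[0,1]^d$ in which the reward, the transition density and every $Q$-function are two-layer ReLU networks of polynomial path norm, and a known distribution covers every policy. Polynomially many samples suffice to solve them. Yet with $A$ actions and effective horizon $2H$, an agent with polynomial running time $T$ earns at most $TA^{-H}+o(1)$, against an optimum of at least $1/2$. This holds even if the agent can call a simulator at every point of the cube, both in training and while acting. The main step shows that one hidden layer of small norm can verify an arbitrary circuit. It also shows that such networks cannot be learned from exact value queries under a known input distribution.

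## 1. Introduction

**Motivation.** Convergence proofs for neural actor-critic must control a non-convex regression. Most do so by keeping the network near its initialization, where it is essentially a fixed linear model. Gaur et al. (2023) proposed a way to let the features move. They fit a two-layer ReLU critic through the convex reformulation of Pilanci and Ergen (2020), which has one block of variables for each activation pattern. The number of patterns is exponential in the dimension, so their algorithm keeps a random subset $\tilde D$. The resulting error $\epsilon_{|\tilde D|}$ remains in the final bound, and they argue from earlier experiments that it is negligible.

One may hope to make this a theorem by choosing the patterns better. Learning two-layer networks from random examples is hard (Daniely and Vardi, 2021), but an agent with a simulator chooses its own inputs. Chosen inputs give polynomial-time algorithms for several classes of two-layer networks (Chen et al., 2021; Huang et al., 2021).

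**Challenges.** Ruling out this hope requires overcoming two obstacles. First, hard instances for passive learning typically reveal their secret when single coordinates of an example are perturbed. The classical remedy multiplies the target by a test that rejects malformed inputs (Angluin and Kharitonov, 1995). Implemented directly, this multiplication adds a layer, whereas we need a two-layer network on the whole state space. Second, an agent that keeps its simulator while acting need not learn any critic. Hardness of regression alone therefore does not imply hardness of control.

**Approach.** The indicator of a system of integer linear equations is an average of characters. On the vertices of the cube, such a system can describe the evaluation of any circuit. Positive definite interpolation turns this indicator into a two-layer network of path norm $O(d^2)$ that vanishes away from the valid vertices. We use it to certify the public part of a lattice-based pseudorandom function. The secret part is one rounded inner product, which fits into the same hidden layer. We then use the pseudorandom values as the combination of a lock. This settles the following question.

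> *If all value functions are two-layer networks of small norm, all policies are covered, and a simulator is available everywhere, can a near-optimal policy be computed in polynomial time?*

**Contributions.** The answer is no, assuming that learning with errors (LWE) is hard for polynomial moduli.

- We prove a lower bound against all polynomial-time agents, including those that plan at decision time and were given exact access to $Q^*$ in training (Theorem 1). Natural actor-critic with the exact convex critic solves the same instances from polynomially many samples (Proposition 4).
- We prove that two-layer networks of polynomial norm cannot be learned, even weakly, from exact queries under a known distribution (Theorem 2). Hence no efficient rule for choosing $\tilde D$ makes $\epsilon_{|\tilde D|}$ small in general. To our knowledge, this is the first computational hardness result for realizable regression with queries and one hidden layer.
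- We show that hardness persists when the agent can query polynomially far outside the region that policies visit (Theorem 3).

## 2. Related Works

**Neural critics.** Later analyses of neural actor-critic improve the sample complexity within the neural tangent kernel regime (Gaur et al., 2024; Naskar and Aggarwal, 2026). Long et al. (2021) introduced the model that we use, with states on the sphere, and bounded its sample complexity assuming exact regression. Huang et al. (2021) obtained an efficient simulator-based algorithm for at most $d$ neurons with well-conditioned weights. Kim and Pilanci (2024) bounded the cost of subsampling activation patterns for Gaussian data. The computational question for norm-bounded networks goes back to Barron (1993) and Bach (2017).

**Hardness of reinforcement learning.** Kane et al. (2022) proved hardness when only the optimal value functions are linear, without coverage. Golowich et al. (2024) and Rohatgi and Foster (2025) gave cryptographic lower bounds for exploration, with episodic access and with resets to visited states, respectively. Kearns et al. (2002) showed that planning without any structure costs exponentially in the horizon. Our lock is a variant of their tree. Table 1 compares the closest settings.

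**Hardness of learning with queries.** Distribution-free agnostic hardness survives queries (Feldman, 2009), but there the target need not belong to the class. Chen et al. (2022) proved query hardness under the Gaussian distribution for networks of a larger constant depth. Pseudorandom functions on encoded inputs with a validity check were studied by Boneh et al. (2018). The function that we use and its security proof follow Banerjee and Peikert (2014), who build on Banerjee et al. (2012) and Boneh et al. (2013). Our addition is to place both the check and the function in one real-valued hidden layer of small norm.

**Table 1.** Results for closely related settings.

| Reference | Structure | Access | Result |
|---|---|---|---|
| Long et al. (2021) | Two-layer, bounded norm, coverage | Simulator | Polynomial samples, given exact regression |
| Gaur et al. (2023) | Two-layer, coverage | Trajectories | Polynomial samples, plus subsampling error |
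| Huang et al. (2021) | At most $d$ well-conditioned neurons | Simulator | Polynomial time |
| Daniely and Vardi (2021) | Two-layer regression | Random examples | Conditional hardness |
| This paper | Two-layer, bounded norm, coverage | Simulator everywhere, also while acting | Conditional hardness |

## 3. Problem Setup

We study a discounted MDP with transition kernel $P$, discount $\gamma$, initial distribution $\rho$ and actions $\{0,\dots,A-1\}$. The state space $\mathcal S$ is either $[-R,R]^d$ for an integer $R\ge1$, or $[0,1]^d$, in which case we set $R=1$. Rewards are Bernoulli with mean $r(s,a)$. The functions $Q^\pi,V^\pi,Q^*,V^*$ have their usual meaning.

Let $\sigma(t)=\max(t,0)$. The *Barron norm* of $f:\mathcal S\to\mathbb R$ is
$$
\|f\|_{\mathcal B}=\inf\Big\{\int(\|w\|_1+|b|)\,d|\alpha|(w,b)\;:\;f(s)=\int\sigma(w\cdot s+b)\,d\alpha(w,b)\ \text{ on }\mathcal S\Big\},
$$
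where $\alpha$ ranges over signed measures. For a finite network, the integral is the $\ell_1$ path norm. Sampling $m$ neurons from $\alpha$ gives a network of width $m$ with mean squared error $O(R^2\|f\|_{\mathcal B}^2/m)$ under any given distribution.

**Definition 1.** Let $B,C\ge1$. An MDP is *$(B,C)$-Barron* with reference distribution $\nu$ if the following hold.

1. The distribution $\rho$ and every $P(\cdot\mid s,a)$ have densities at most $C$ with respect to $\nu$. Write $D(s'\mid s,a)$ for the transition density.
2. For all $a$ and $s'$, both $\|r(\cdot,a)\|_{\mathcal B}$ and $\|D(s'\mid\cdot,a)\|_{\mathcal B}$ are at most $B$.

Averaging over $s'$ shows that the Bellman backup of every $V:\mathcal S\to[0,\frac1{1-\gamma}]$ has norm at most $\bar B=B/(1-\gamma)$ for each action. In particular, this holds for every $Q^\pi$. The approximation error of a width-$m$ critic therefore decays as $1/m$. Moreover, the state distribution of every policy at every time is at most $C\nu$.

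An *agent* is a randomized program that receives $d,A,\gamma,B,C$ and a circuit that samples $\nu$. It may draw from $\rho$. It may also call a simulator at any rational $s\in\mathcal S$ and any action, receiving a reward and a next state. After training, it is deployed from a fresh state drawn from $\rho$, and it keeps its memory and its simulator. Its *time* $T$ bounds all computation in training and in the first $\lceil1/(1-\gamma)\rceil$ decisions. Each call or decision costs at least one step. Its *return* is the discounted reward of the deployed trajectory.

Our benchmark is natural actor-critic with an exact critic. Start from the uniform policy $\pi_1$, and repeat the following for $k=1,\dots,K$.

1. For each action $a$, draw $L$ states from $\nu$. From each, take $a$, follow $\pi_k$, and record $r_\tau/(1-\gamma)$, where $\Pr(\tau=j)=(1-\gamma)\gamma^j$ for $j\ge0$.
2. Fit these labels by least squares over $\{f:\|f\|_{\mathcal B}\le\bar B\}$. Clip the fit to $[0,\frac1{1-\gamma}]$ to obtain $\hat Q_k(\cdot,a)$.
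3. Take the softmax natural gradient step $\pi_{k+1}(a\mid s)\propto\pi_k(a\mid s)\exp(\beta\hat Q_k(s,a))$.

Merging neurons with the same sign and activation pattern preserves the fit and does not increase the norm. Step 2 is therefore a convex program with $L^{O(d)}$ variables, as in Pilanci and Ergen (2020).

## 4. Proposed Construction

### 4.1 Pseudorandom Labels

Fix a security parameter $n$ and powers of two $H\le n$, $A$ and $q$, with $2A\le q\le2^n$. Put $\ell=n+\log_2H$ and $N=n\log_2q$. A *name* is a string $x\in\{0,1\}^\ell$. Its first $\log_2H$ bits give its *level* in $\{0,\dots,H-1\}$, so each level has $2^n$ names.

The *public data* are independent uniform matrices $M_{i,b}\in\mathbb Z_q^{n\times N}$, for $1\le i\le\ell$ and $b\in\{0,1\}$, and a uniform vector $u_{\ell+1}\in\mathbb Z_q^n$. Let $\mathrm{bits}:\mathbb Z_q^n\to\{0,1\}^N$ denote binary expansion. For $i=\ell,\dots,1$, define
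$$
g_i(x)=\mathrm{bits}(u_{i+1}(x)),\qquad u_i(x)=M_{i,x_i}\,g_i(x).
$$
The *key* is a uniform triple $(k,k',k_0)\in\mathbb Z_q^n\times\mathbb Z_q^\ell\times\mathbb Z_q$. Set
$$
W(x)=\big(\langle k,u_1(x)\rangle+\langle k',x\rangle+k_0\big)\bmod q,\qquad z(x)=\lfloor2A\,W(x)/q\rfloor. \tag{1}
$$
We call $z(x)\in\{0,\dots,2A-1\}$ the *label* of $x$. A name has *status* $1$ (alive) if $z(x)<A$, and status $0$ (dead) otherwise. The key is *balanced* if, at every level, each status is held by at least a third of the names.

### 4.2 Verifying a Circuit with One Hidden Layer

For $F:\mathbb Z^d\to\mathbb R$, let $\|F\|_{\rm sp}$ be the infimum of the total variation of complex measures $\lambda$ on $\mathbb R^d$ that satisfy $F(X)=\int e^{i\theta\cdot X}d\lambda(\theta)$ on $\mathbb Z^d$. We use three classical facts.

- **(S1)** The norm is subadditive and submultiplicative, since products correspond to convolutions of measures.
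- **(S2)** The indicator of an integer system $UX=b$ has norm at most $1$. It equals $\mathbb E\,e^{i\theta\cdot(UX-b)}$, where the coordinates of $\theta$ are independent and uniform on $[0,2\pi]$.
- **(S3)** If $w$ is an integer affine function and $I$ is a cyclic interval of $\mathbb Z_q$, then $\mathbf 1[w(X)\bmod q\in I]$ has norm at most $2+\ln q$. Indeed, the $j$th Fourier coefficient of $\mathbf 1_I$ has modulus at most $1/(2|j|)$ for $0<|j|\le q/2$.

**Definition 2.** An *$\eta$-gate* for $\mathcal S$ is a pair $(\xi,G)$, depending only on the public data, with the following properties.

- The encoding $\xi$ maps names to $\{0,1\}^d$ and is computable in time $\mathrm{poly}(n)$. The bits of $x$ and of $u_1(x)$ occupy fixed coordinates of $\xi(x)$.
- The function $G:\mathbb Z^d\to[0,1]$ equals $1$ on the image of $\xi$, is at most $\eta$ at every other integer point of $\mathcal S$, and vanishes at the origin.

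Lemma 2 constructs gates with small $\|G\|_{\rm sp}$.

To pass from integer points to states, let $\psi(t)=\sqrt6\,\sigma(1-4|t|)$ and $\Lambda=\psi*\psi$. Then $\Lambda$ is a cubic spline with rational coefficients. It vanishes outside $(-\frac12,\frac12)$ and satisfies $0\le\Lambda\le\Lambda(0)=1$. Writing $\lfloor s\rceil$ for a nearest integer point, define
$$
\kappa(s)=\prod_{j=1}^d\Lambda(s_j-\lfloor s_j\rceil),\qquad \overline F(s)=\sum_{X\in\mathbb Z^d}F(X)\prod_{j=1}^d\Lambda(s_j-X_j)=\kappa(s)\,F(\lfloor s\rceil). \tag{2}
$$
A query to $\overline F$ thus reveals at most one value of $F$.

### 4.3 Proposed MDP

Fix a gate and a balanced key. Both the level of $x$ and, modulo $q$, the value $W(x)$ are integer affine functions of $\xi(x)$. Use the same affine functions to define a level and a label for every $X\in\mathbb Z^d$. Let $I_h(X)$ indicate that the level is $h$, and let $Z_a(X)$ indicate that the label is $a$. Put
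$$
\phi^1_{h,a}=\overline{G\,I_h\,Z_a},\qquad\phi^0_{h,a}=\overline{G\,I_h\,(1-Z_a)}.
$$
For fixed $a$, these functions are nonnegative and sum to at most $1$.

Let $\mu_{h,b}$ be uniform on the encodings of the names with level $h$ and status $b$. Let $\delta_0$ be the point mass at the origin. The MDP has $\gamma=1-\frac1{2H}$, $\rho=\mu_{0,1}$, and
$$
P(\cdot\mid s,a)=\delta_0+\sum_{h=0}^{H-2}\sum_{b\in\{0,1\}}\phi^b_{h,a}(s)\,(\mu_{h+1,b}-\delta_0),\qquad r(s,a)=\phi^1_{H-1,a}(s). \tag{3}
$$
The reference distribution $\nu$ puts mass $\frac12$ at the origin and spreads the rest uniformly over all encodings. It does not depend on the key.

At the state $\xi(x)$, the action $z(x)$ leads to a random live name of the next level, and any other action leads to a random dead one. A dead name has no correct action. The only reward on a trajectory comes from $H$ correct actions in a row, and every trajectory is absorbed at the origin within $H$ steps.

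## 5. Hardness Analysis

### 5.1 Assumptions

Let $\chi$ be an efficiently samplable distribution on the integers in $[-n,n]$. Let $\mathrm{Adv}(n,q,\tau)$ be the largest advantage of a circuit of size $\tau$ in distinguishing $(M,M^\top k+e)$ from a uniform pair. Here $M\in\mathbb Z_q^{n\times2N}$ and $k\in\mathbb Z_q^n$ are uniform, and $e\sim\chi^{2N}$.

**Assumption 1 (LWE).** There is a choice of $\chi=\chi_n$ such that, for all constants $c,c'\ge2$, we have $\mathrm{Adv}(n,q,n^{c'})=n^{-\omega(1)}$ when $q$ is the least power of two that is at least $n^c$.

For Gaussian noise of width $\Theta(\sqrt n)$, this standard assumption follows from the quantum hardness of approximating worst-case lattice problems within polynomial factors (Regev, 2009; Peikert et al., 2017).

### 5.2 Main Results

**Theorem 1.** *Suppose Assumption 1 holds, and fix $c\ge1$. Let $n$ be sufficiently large, and let $2\le A\le n^c$ and $H\le n$ be powers of two. Put $d=n^6$ and $\gamma=1-\frac1{2H}$. There is a distribution over $(d^3,6H)$-Barron MDPs on $[0,1]^d$ with $A$ actions, all satisfying $V^*(\rho)\ge\frac12$, on which every agent with time $T\le n^c$ has*
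$$
\mathbb E[\mathrm{return}]\le TA^{-H}+n^{-c}.
$$
*This holds even if the agent can evaluate $Q^*$ exactly, at any rational state, during training.*

With $A=2$ and $H=\Theta(\log^2n)$, no algorithm running in time polynomial in $d,B,C$ and $1/(1-\gamma)$ is $\frac14$-optimal. With $A=\Theta(n)$ and $H$ a large constant, time $g(\gamma,C)\,\mathrm{poly}(d,B,A)$ is excluded for every function $g$.

The reduction is quantitative. Suppose that $\mathrm{Adv}(n,2^{\lceil n^\delta\rceil},2^{n^\delta})\le2^{-n^\delta}$ for some $\delta\in(0,1)$. Then inequality (4) below shows that expected return $\frac14$ requires time at least $\min\{A^H/8,\,2^{\Omega(n^\delta)}\}$. Sparse sampling reaches constant accuracy in any MDP with $(AH)^{O(H\log H)}$ simulator calls (Kearns et al., 2002). So, in the range where LWE is secure, the two-layer structure saves at most logarithmic factors in the exponent.

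**Theorem 2.** *Suppose Assumption 1 holds, and fix $c\ge1$. For sufficiently large $n$ and $d=n^6$, there is a distribution over pairs $(\nu,f)$ with the following properties. The distribution $\nu$ is sampled by a circuit of size $\mathrm{poly}(n)$, and $f:[0,1]^d\to[0,1]$ satisfies $\|f\|_{\mathcal B}\le d^3$. Every algorithm that receives the sampling circuit, makes exact queries to $f$ at rational points, and outputs a circuit $\hat f$ within time $n^c$ has*
$$
\mathbb E\|\hat f-f\|_{L^1(\nu)}\ge\tfrac12-n^{-c}.
$$

The constant predictor $\frac12$ already has error $\frac12$. In contrast, the full convex program with norm bound $d^3$ and $d^{13}$ samples has expected error $o(1)$, by (6) below. Now take any polynomial-time rule that selects activation patterns, possibly using labels and queries, and solves the restricted program. On these instances, its output is at expected $L^1(\nu)$ distance at least $\frac12-o(1)$ from the full solution. For the norm-constrained program, this distance is the quantity $\epsilon_{|\tilde D|}$ in Assumption 2 of Gaur et al. (2023).

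The next theorem shows that hardness does not rely on placing the visited states on the boundary of $\mathcal S$.

**Theorem 3.** *Suppose Assumption 1 holds, and let $R=R(d)\ge1$ be any polynomially bounded integer. No agent with time polynomial in $d,B,C$ and $1/(1-\gamma)$ has expected return at least $V^*(\rho)-\frac14$ on all two-action $(B,C)$-Barron MDPs on $[-R,R]^d$. This holds even when $\nu$ is supported on $\{0,1\}^d$.*

Finally, the obstruction is purely computational and lies in the critic step. The following bound uses standard arguments (Agarwal et al., 2021; Long et al., 2021).

**Proposition 4.** *In any $(B,C)$-Barron MDP, the algorithm of Section 3 with $\beta=(1-\gamma)\sqrt{8\ln A/K}$ satisfies*
$$
\frac1K\sum_{k=1}^K\mathbb E\big[V^*(\rho)-V^{\pi_k}(\rho)\big]\le\frac1{(1-\gamma)^2}\,O\!\left(\sqrt{\frac{\ln A}{K}}+RB\sqrt{CA}\,\Big(\frac{\ln(2d+2)}{L}\Big)^{1/4}\right).
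$$

## 6. Proof Sketch of Theorem 1

The complete proof is in Appendix B. It has three stages.

**Bounding the network norm.** The functions $G$, $I_h$ and $Z_a$ have small spectral norm, and so does their product. The interpolation (2) replaces each character by an average of plane waves with small frequencies, however large the coefficients of the character are. Plane waves are mixtures of ReLU neurons, so (3) is a Barron MDP.

**Removing the key.** The gate makes a simulator call uninformative unless the state rounds to an encoding $\xi(x)$. Such a call can be answered from a few labels. The whole interaction therefore uses $z$ only as a black box, and LWE lets us replace $z$ by a random function.

**Bounding the return.** With random labels, live and dead descendants of the deployed state look alike until one of them pays a reward. Each attempt needs $H$ independent correct guesses.

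## 7. Conclusions

With coverage and two-layer value functions of small norm, natural actor-critic is sample efficient. Under LWE, neither it nor any other method is also efficient in time, even with a simulator on the whole state space. Polynomial-time guarantees for critics that learn features must therefore assume more than a norm bound, completeness and coverage.

**Limitations.** The lower bounds are conditional on LWE. Our networks have bounded norm and are approximated to any inverse polynomial accuracy by networks of polynomial width, but we do not claim that their exact width is polynomial. The reference distribution is highly structured, and the theorems do not address Gaussian or uniform reference distributions. Theorem 3 uses noisy rewards and does not provide the $Q^*$ oracle.

## Appendix A. Supporting Lemmas

Throughout, $n$ is sufficiently large. The lemmas are proved in Appendix C.

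**Lemma 1 (Interpolation).** *Every $F:\mathbb Z^d\to\mathbb R$ satisfies $\|\overline F\|_{\mathcal B}\le200R^2d^2\|F\|_{\rm sp}$.*

**Lemma 2 (Gates).** *The following hold for all public data.*

*(a) For $d=n^6$, the cube $[0,1]^d$ has a $0$-gate with $\|G\|_{\rm sp}\le1$.*

*(b) For $d=n^{12}$ and each fixed integer $J\ge1$, there is a pair $(\xi,G)$ with $\|G\|_{\rm sp}\le2(4d)^{2J}$ that is a $d^{-J^2}$-gate for every box $[-R,R]^d$.*

**Lemma 3 (Pseudorandomness).** *Consider an algorithm that receives the public data, runs in time $\tau$ and looks up at most $T_1\le\tau$ labels. Its advantage in distinguishing the labels (1) from independent uniform labels is at most*
$$
14AT_1n^4/q+6nT_1\,\mathrm{Adv}(n,q,\mathrm{poly}(n,\tau)).
$$

**Lemma 4 (The instance).** *For all public data, the key is balanced with probability at least $1-9H2^{-n}$. For a balanced key, the MDP (3) is $(B,6H)$-Barron with*
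$$
B=1200\,HR^2d^2(2+\ln q)\|G\|_{\rm sp}.
$$
*It satisfies $Q^*(s,a)=\sum_{h=0}^{H-1}\gamma^{H-1-h}\phi^1_{h,a}(s)$ and $V^*(\rho)\ge\frac12$.*

## Appendix B. Proofs of the Main Results

### B.1 Proof of Theorem 1

We treat a general $\eta$-gate, and provide the $Q^*$ oracle only when $\eta=0$. Draw the public data and the key, conditioned on the key being balanced.

**Step 1: An emulator that uses only labels.** Given the public data and an oracle for $z$, the emulator runs the agent through training and its first $H$ decisions.

A *draw of type $(h,b)$* tries up to $n$ independent uniform names of level $h$, called *candidates*. It looks up their labels and accepts the first candidate with status $b$. If none is accepted, the emulator halts with output $0$. A sample from $\rho$ is the encoding of a draw of type $(0,1)$.

A transition from $(s,a)$, whether simulated or deployed, is produced as follows.

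1. If $\lfloor s\rceil$ is not an encoding, return reward $0$ and the origin. To test this, read $x$ from its coordinates and recompute $\xi(x)$.
2. If $\lfloor s\rceil=\xi(x)$, return reward $0$ and the origin with probability $1-\kappa(s)$.
3. Otherwise, let $h$ be the level of $x$ and let $b=\mathbf 1[a=z(x)]$. If $h<H-1$, return reward $0$ and the encoding of a draw of type $(h+1,b)$. If $h=H-1$, return reward $b$ and the origin.

A $Q^*$ query is answered by $\gamma^{H-1-h}\kappa(s)\mathbf 1[a=z(x)]$ if $\lfloor s\rceil=\xi(x)$, and by $0$ otherwise. By Lemma 4, this answer is exact when $\eta=0$.

The emulator outputs $1$ if the deployed trajectory collects a reward. It runs in time $\mathrm{poly}(n,T)$ and looks up at most $T_1=(n+1)(T+1)$ labels.

For a balanced key, it can be coupled with the true interaction except for three sources of error. Each of the at most $T+1$ draws fails with probability at most $(2/3)^n$. Each transition whose state does not round to an encoding is wrong with probability at most $\eta$. Each biased coin is implemented to accuracy $2^{-n}$. In the true interaction, the return is at most the indicator that a reward is collected in the first $H$ steps.

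**Step 2: Independent labels.** We claim that, when the labels are independent and uniform,
$$
\Pr(\text{output }1)\le TA^{-H}+T_1^22^{-n}.
$$

Consider the following *ideal process*. Every candidate receives a fresh uniform label, but only the label of an accepted candidate is stored. The process halts if an accepted candidate already has a stored label. Any other lookup uses the stored label if there is one, and otherwise stores a fresh uniform label.

This process agrees with lazy sampling of a random function unless a candidate equals a name looked up earlier, or a rejected candidate is looked up later. A candidate is uniform among $2^n$ names and independent of the past. The name of a rejected candidate is also independent of the rest of the ideal run. Each pair of lookups therefore causes a disagreement with probability at most $2^{-n}$, for a total of at most $T_1^22^{-n}$.

In the ideal process, each candidate is accepted with probability $\frac12$, whatever status $b$ is requested. The accepted label is $c+A(1-b)$, where the *combination* $c$ is uniform on $\{0,\dots,A-1\}$. We may therefore generate the names, the acceptance coins and the combinations independently of each other and of the requested statuses.

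Call the name of the deployed initial state a *descendant*. Also call a name a descendant if it is drawn by a transition from a descendant. The descendants form a tree whose edges carry actions. Assign their combinations, in order of creation, from a separate independent uniform sequence $c_1,c_2,\dots$.

A transition from a descendant of level $H-1$ determines a path of $H$ distinct descendants and $H$ actions. Call the transition a *match* if each of these actions equals the combination of the name at which it is taken. A transition from a descendant can pay a reward only if it is a match.

Now modify the process so that transitions from descendants never pay. The $Q^*$ oracle is withdrawn before the first descendant is created. In the modified run, the view of the agent, the tree and its actions are therefore independent of $(c_j)$. Each of the at most $T$ transitions is a match with probability at most $A^{-H}$. The ideal and modified processes agree until the first match, so a match occurs in the ideal process with probability at most $TA^{-H}$. The deployed trajectory visits only descendants and the origin, so it cannot collect a reward without a match. This proves the claim.

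**Step 3: Combining the bounds.** Apply Lemma 3 to the emulator. Conditioning on a balanced key changes its acceptance probability by at most $9H2^{-n}$. Collecting the exponentially small terms, and using $H\le T_1$, gives
$$
\mathbb E[\mathrm{return}]\le TA^{-H}+T\eta+12T_1^2(2/3)^n+\frac{14AT_1n^4}{q}+6nT_1\,\mathrm{Adv}(n,q,\mathrm{poly}(n,T)). \tag{4}
$$

Use the gate of Lemma 2(a), so that $\eta=0$ and $d=n^6$. Since $H\le n$ and $q\le2^n$, Lemma 4 gives $B\le1200n(n+2)d^2\le d^3$. This bound does not depend on $q$.

Let $q$ be the least power of two that is at least $n^{3c+6}$. Since $T_1\le4n^{c+1}$, the fourth term of (4) is at most $56n^{-c-1}$. The third term is exponentially small, and the fifth is $n^{-\omega(1)}$ by Assumption 1. Their sum is at most $n^{-c}$ for large $n$. ∎

### B.2 Proof of Theorem 2

Take $A=H=1$, so that labels are bits. Choose $q$ as above and use the gate of Lemma 2(a). Let $\nu$ be the law of $\xi(x)$ for a uniform name $x$, and let $f=\overline{GZ_1}$. By (S1), (S3) and Lemma 1, $\|f\|_{\mathcal B}\le d^3$.

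By (2), $f(s)=\kappa(s)z(x)$ if $\lfloor s\rceil=\xi(x)$, and $f(s)=0$ otherwise. An exact query therefore costs at most one label lookup.

Build a distinguisher as follows. Run the learner, and clip $\hat f$ to $[0,1]$, which cannot increase its error. Draw a fresh name $x$ and accept with probability $|\hat f(\xi(x))-z(x)|$, implemented to accuracy $2^{-n}$.

With the labels (1), the acceptance probability is at most $\mathbb E\|\hat f-f\|_{L^1(\nu)}+2^{-n}$. With independent labels, $z(x)$ is a fresh fair bit except with probability $n^c2^{-n}$. The acceptance probability is then at least $\frac12-(n^c+1)2^{-n}$. By Lemma 3, the two probabilities differ by $o(n^{-c})$. ∎

### B.3 Proof of Theorem 3

Take $A=2$ and let $H$ be the largest power of two that is at most $n$. Use the gate of Lemma 2(b), with a constant $J$ chosen below. By Lemma 4, the MDP is $(R^2d^{2J+3},6H)$-Barron for large $n$ and every admissible $q$.

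Since $R$ is polynomial in $d$, the given agent has $T\le d^{c'J}$ for an integer $c'$ that does not depend on $J$. Choose $J=c'+1$. Then
$$
T\eta\le d^{c'J-J^2}=d^{-J}.
$$
The time $T$ is now bounded by a fixed polynomial in $n$. Choose $q$ to be a sufficiently large polynomial. Every term of (4) then tends to zero, whereas $V^*(\rho)\ge\frac12$ on every instance. ∎

### B.4 Proof of Proposition 4

On $\mathcal S$, functions of norm at most $\bar B$ are bounded by $R\bar B$. By the contraction inequality and Massart's lemma, their Rademacher complexity on $L$ points is at most
$$
2R\bar B\sqrt{2\ln(2d+2)/L}. \tag{5}
$$
Suppose that the labels lie in $[0,\bar B]$ and that their conditional mean $f$ belongs to this ball. The squared loss is $4R\bar B$-Lipschitz on the relevant range. Symmetrization and contraction then show that the least squares fit $\hat f$ satisfies
$$
\mathbb E\|\hat f-f\|_{L^2(\nu)}^2=O\big(R^2\bar B^2\sqrt{\ln(2d+2)/L}\big). \tag{6}
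$$
Conditionally on the past, this applies to $f=Q^{\pi_k}(\cdot,a)$, because the recorded labels are unbiased. Clipping does not increase the error.

Let $\mu^*\le C\nu$ be the discounted state distribution of an optimal policy $\pi^*$. The performance difference identity states that
$$
(1-\gamma)\big(V^*(\rho)-V^{\pi_k}(\rho)\big)=\mathbb E_{s\sim\mu^*}\big\langle Q^{\pi_k}(s,\cdot),\,\pi^*(\cdot\mid s)-\pi_k(\cdot\mid s)\big\rangle.
$$
Replacing $Q^{\pi_k}$ by $\hat Q_k$ changes the right side by at most
$$
2\Big(C\sum_a\|\hat Q_k(\cdot,a)-Q^{\pi_k}(\cdot,a)\|_{L^2(\nu)}^2\Big)^{1/2}.
$$
At each state, the actor runs exponential weights on gains in $[0,\frac1{1-\gamma}]$. Its average regret is therefore at most $\frac1{1-\gamma}\sqrt{\ln A/(2K)}$. Averaging over $k$ and applying (6) with Jensen's inequality completes the proof. ∎

## Appendix C. Proofs of Supporting Lemmas

### C.1 Proof of Lemma 1

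The proof combines the classical interpolation of positive definite sequences with the Taylor representation used by Klusowski and Barron (2018).

The Fourier transform $\hat\Lambda=\hat\psi^2$ is nonnegative and is $O(|\omega|^{-4})$. For $\theta\in\mathbb R$, Poisson summation gives
$$
\Lambda_\theta(t):=\sum_{j\in\mathbb Z}e^{ij\theta}\Lambda(t-j)=\sum_{j\in\mathbb Z}\hat\Lambda(\theta+2\pi j)\,e^{i(\theta+2\pi j)t}.
$$
Near $t=0$ we have $\Lambda_\theta=\Lambda$. The nonnegative coefficients on the right therefore sum to $1$. Thus $\Lambda_\theta$ is the characteristic function of a random variable with second moment
$$
-\Lambda''(0)=\int\psi'(t)^2\,dt=48,
$$
whatever the value of $\theta$.

If $F(X)=\int e^{i\theta\cdot X}d\lambda(\theta)$, then $\overline F(s)=\int\prod_j\Lambda_{\theta_j}(s_j)\,d\lambda(\theta)$. Since $\overline F$ is real, it follows that
$$
\overline F(s)=\int\cos(\omega\cdot s+\varphi(\omega))\,d\mu(\omega)
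$$
for a phase function $\varphi$ and a positive measure $\mu$ with
$$
\mu(\mathbb R^d)\le\|\lambda\|_{\rm TV},\qquad\int\|\omega\|_1^2\,d\mu\le48d^2\|\lambda\|_{\rm TV}.
$$

Fix $\omega$, and put $a=\|\omega\|_1$ and $g(t)=\cos(t+\varphi(\omega))$. For $|t|\le Ra$, Taylor's formula reads
$$
g(t)=g(0)\sigma(1)+g'(0)\big(\sigma(t)-\sigma(-t)\big)+\int_0^{Ra}\big[g''(u)\sigma(t-u)+g''(-u)\sigma(-t-u)\big]du.
$$
Substituting $t=\omega\cdot s$ represents this plane wave on $\mathcal S$ with path norm at most
$$
1+2a+2\int_0^{Ra}(a+u)\,du\le2+4R^2a^2.
$$
Integrating against $\mu$ gives $\|\overline F\|_{\mathcal B}\le(2+192R^2d^2)\|\lambda\|_{\rm TV}$. Take the infimum over $\lambda$. ∎

### C.2 Proof of Lemma 2

**(a)** The map $x\mapsto\mathrm{bits}(u_1(x))$ consists of $\ell\le2n$ matrix-vector products. It has a NAND circuit of size $O(n^5)$, constructible from the public data.

For bits $a,b,c$, the relation $c=1-ab$ holds exactly when some bit $v$ satisfies
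$$
a+b+2c=2+v,
$$
and this slack bit is then unique.

Introduce a first coordinate constrained to equal $1$, a coordinate for each input and each NAND output, and a slack coordinate for each NAND. Pad with coordinates constrained to equal $0$ until there are $n^6$ in all. The Boolean solutions of this integer linear system are in bijection with the names. Write $y(x)$ for the solution that belongs to $x$.

Take $\xi=y$, and let $G$ be the indicator of the system. Every integer point of $[0,1]^d$ is Boolean, and the origin violates the first constraint. So $(\xi,G)$ is a $0$-gate, and (S2) gives $\|G\|_{\rm sp}\le1$.

**(b)** In a larger box, the system also has non-Boolean solutions. We suppress them with a rank test.

Identify $\mathbb Z^d$ with the $n^6\times n^6$ integer matrices, and put $\xi(x)=y(x)y(x)^\top$. Let $G_1(X)$ indicate that $X$ is symmetric, that $X_{jj}=X_{j1}$ for all $j$, and that the first column of $X$ solves the system of part (a). Then $\|G_1\|_{\rm sp}\le1$.

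Choose a prime $p\in[d,2d]$. For independent uniform vectors $a,b$ over $\mathbb F_p$, averaging first over $a$ gives the standard identity
$$
\mathbb E\,e^{2\pi i\,a^\top Xb/p}=\Pr(Xb=0)=p^{-\operatorname{rank}_p(X)}.
$$
Hence $v(X)=p^{1-\operatorname{rank}_p(X)}$ satisfies $\|v\|_{\rm sp}\le p$. Define
$$
G_2(X)=\prod_{j=1}^J\Big(\frac{v(X)-p^{-j}}{1-p^{-j}}\Big)^2,\qquad G_3(X)=\exp\Big(-\frac1d\sum_{i,j}X_{ij}(X_{ij}-1)\Big),
$$
and let $G=G_1G_2G_3$.

By (S1), $\|G_2\|_{\rm sp}\le(2p)^{2J}$. Completing the square shows that $G_3$ is $e^{1/4}$ times a translate of a Gaussian characteristic function, so $\|G_3\|_{\rm sp}\le2$. This proves the norm bound.

All three factors equal $1$ at an encoding. Also $G(0)=0$, $G\ge0$, and $G_3\le1$ on $\mathbb Z^d$. It remains to bound $G$ at a matrix $X$ that satisfies $G_1(X)=1$ and is not an encoding. Its rank modulo $p$ is at least $1$, because $X_{11}=1$.

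- If the rank lies in $\{2,\dots,J+1\}$, then $G_2(X)=0$.
- If the rank exceeds $J+1$, then $|v(X)-p^{-j}|\le p^{-j}$ for each $j\le J$. Since $p^j-1\ge p^{j-1/2}$,
$$
G_2(X)\le\prod_{j=1}^J(p^j-1)^{-2}\le p^{-J^2}\le d^{-J^2}.
$$
- If the rank is $1$, then $G_2(X)=1$ and $X_{ij}\equiv X_{i1}X_{j1}\pmod p$. The diagonal constraint gives $X_{j1}^2\equiv X_{j1}$, so every entry is congruent to $0$ or $1$. If $X$ were Boolean, its first column would be some $y(x)$, and $X$ would equal $\xi(x)$. Some entry is therefore non-Boolean, and it satisfies $X_{ij}(X_{ij}-1)\ge p(p-1)$. Thus $G_3(X)\le e^{1-d}\le d^{-J^2}$ for large $n$. ∎

### C.3 Proof of Lemma 3

We give the argument of Banerjee and Peikert (2014) with explicit constants, since we need it for polynomial moduli.

Let $\Gamma\in\mathbb Z_q^{n\times N}$ be the matrix with $\Gamma\,\mathrm{bits}(u)=u$. For each binary string $\zeta$ of length at most $\ell$, draw uniform $k_\zeta\in\mathbb Z_q^n$ and $v_\zeta\in\mathbb Z_q^N$, and draw $e_\zeta\sim\chi^N$. For the empty string, use $k_\zeta=k$. For each name, draw $e'_x\sim\chi$. These variables are independent and can be sampled on first use.

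For $0\le j\le\ell$, define, modulo $q$,
$$
W_j(x)=\langle k_{x_{\le j}},u_{j+1}(x)\rangle+\sum_{i\le j}\langle v_{x_{\le i}},g_i(x)\rangle+\sum_{i>j}\langle e_{x_{\le i}},g_i(x)\rangle+e'_x+\langle k',x\rangle+k_0.
$$

Fix $j\ge1$, and write $\zeta=x_{<j}$ and $b=x_j$. The oracles $W_{j-1}$ and $W_j$ differ only in that
$$
\langle M_{j,b}^\top k_\zeta+e_{\zeta b},\,g_j(x)\rangle\quad\text{is replaced by}\quad\langle\Gamma^\top k_{\zeta b}+v_{\zeta b},\,g_j(x)\rangle.
$$
The secret variables in these two expressions occur in no other term. For each $\zeta$, the two coefficient vectors on the left, for $b=0,1$, form an LWE instance with matrix $(M_{j,0},M_{j,1})$. The two on the right are independent and uniform.

At most $T_1$ prefixes $\zeta$ are used. Switch them one at a time, in order of first use, and let the reduction sample all other variables itself. This bounds the advantage between $W_{j-1}$ and $W_j$ by $T_1\mathrm{Adv}$, where $\mathrm{Adv}=\mathrm{Adv}(n,q,\mathrm{poly}(n,\tau))$.

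In $W_\ell$, the term $\langle k_x,u_{\ell+1}\rangle+e'_x$ is an LWE sample with a separate secret for each name. The same argument replaces $W_\ell$ by a uniformly random function. Therefore the advantage between $W_0$ and a uniformly random function into $\mathbb Z_q$ is at most
$$
\Delta=(\ell+1)T_1\mathrm{Adv}.
$$

It remains to remove the noise. The cyclic distance between $W_0(x)$ and $W(x)$ is at most $E=n(\ell N+1)\le3n^4$. Call a residue *unsafe* if it lies within $E$ of a multiple of $q/(2A)$. The runs of the algorithm with labels obtained by rounding $W$ and by rounding $W_0$ coincide, unless the second run meets an unsafe value of $W_0$.

For a uniformly random function, this event has probability at most $2AT_1(2E+1)/q$. It can be detected from the unrounded oracle, so for $W_0$ its probability is larger by at most $\Delta$. Rounding a uniform residue gives a uniform label. The total advantage is therefore at most $2AT_1(2E+1)/q+2\Delta$, which is within the stated bound. ∎

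### C.4 Proof of Lemma 4

Fix the public data and $k$. The difference of two distinct names has a coordinate equal to $\pm1$. Over the choice of $(k',k_0)$, the values $W(x)$ are therefore uniform and pairwise independent. The fraction of live names at a level has mean $\frac12$ and variance $2^{-n}/4$. By Chebyshev's inequality, it lies outside $[\frac13,\frac23]$ with probability at most $9\cdot2^{-n}$. A union bound over the levels proves the first claim.

For a balanced key, each $\mu_{h,b}$ gives mass at most $3\cdot2^{-n}$ to an encoding, while $\nu$ gives it mass $2^{-n}/(2H)$. Also $\nu(\{0\})=\frac12$. All the densities in Definition 1 are therefore at most $6H$.

By (S1)–(S3) and Lemma 1, every $\phi^b_{h,a}$ has Barron norm at most
$$
\Phi=200R^2d^2(2+\ln q)\|G\|_{\rm sp}.
$$
Here we use that the complement of a cyclic interval is a cyclic interval. This bounds the norm of the reward. If $s'$ is an encoding, then $D(s'\mid\cdot,a)$ is either zero or a single $\phi^b_{h,a}$ multiplied by at most $6H$. At the origin,
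$$
D(0\mid\cdot,a)=2-2\sum_{h\le H-2}\sum_b\phi^b_{h,a},
$$
which has norm at most $2+4H\Phi\le6H\Phi$. Setting $D=0$ outside the support of $\nu$ gives $B=6H\Phi$.

Finally, backward induction on the level shows that the origin and all dead names have optimal value $0$, and that a live name of level $h$ has optimal value $\gamma^{H-1-h}$. Substituting these values into (3) gives the formula for $Q^*$. By Bernoulli's inequality, $V^*(\rho)=\gamma^{H-1}\ge\frac12$. ∎
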